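# AN EXACT PENALTY FUNCTION ALGORITHM FOR STATE CONSTRAINED CONTROL PROBLEMS WHICH USES A NEARLY OPTIMAL NUMBER OF INTEGRATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is given for nonlinear optimal control problems with control, terminal and state constraints. Assume that the data and the time derivatives of the state constraints have Lipschitz first derivatives, and that a uniform constraint qualification holds. Then the algorithm finds an ε-extremal after O(ε⁻² log(1/ε)) integrations of the state, variational and adjoint equations. The bound is independent of the state dimension, and the logarithm disappears for smoother data. Among dimension-free bounds for deterministic algorithms, the order ε⁻² cannot be improved even without state constraints. Integrations are taken to be exact, and work which does not involve the state is not counted.

## 1. INTRODUCTION

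How many times must a differential equation be integrated to solve an optimal control problem with state constraints? We call one integration of the state, variational or adjoint equation a *sweep*, and count the sweeps needed to satisfy the first order conditions of optimality to accuracy ε. Earlier results are conveniently arranged by the type of constraint.

If the only constraint is $u(t)\in\Omega$, gradient projection needs $O(\varepsilon^{-2})$ gradients [2], each costing two sweeps. Carmon, Duchi, Hinder and Sidford [3] have shown that this order is optimal for smooth nonconvex minimization in high dimension.

A fixed number of terminal constraints does not change the order. Cartis, Gould and Toint [4] proved that an exact penalty method whose parameter stays bounded needs $O(\varepsilon^{-2})$ evaluations of the functions and all their gradients; see [5] for recent work. Each terminal constraint adds one adjoint sweep per evaluation.

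A state constraint is a continuum of constraints, and its multiplier is a measure. Warga [6] and Mayne and Polak [1] obtain each search direction from a convex control problem which is itself state constrained. In [1] this problem is solved by a proximity algorithm, every step of which requires new sweeps. The results of these papers, and of successors such as [7–9], are asymptotic. The general theory of composite minimization offers two bounds. One may compute the whole transition matrix at each iteration, which gives $O(n\varepsilon^{-2})$ sweeps for a system with $n$ states. Or one may use only products with the derivative and its adjoint, for which Drusvyatskiy and Paquette [10] obtain the order $\varepsilon^{-3}$, up to logarithms. The exponent falls to 5/2 if less accuracy is demanded of the multiplier [11].

We show that a state constraint costs hardly more than a terminal constraint. Suppose that the data, and the time derivatives of the state constraints, have Lipschitz first derivatives. For a fixed penalty parameter and a fixed number of constraint functions, our algorithm needs $O(\varepsilon^{-2}\log(1/\varepsilon))$ sweeps, whatever the state and control dimensions (Theorem 1). Under a uniform version of the constraint qualification of [1], the same bound holds for the constrained problem (Theorem 2). For smoother data the logarithm disappears. Nothing is assumed about the order of the state constraints, the contact set or the regularity of the multiplier. No deterministic algorithm has a dimension-free bound of lower order than $\varepsilon^{-2}$, and for arbitrarily large families of affine *terminal* constraints the order $\varepsilon^{-3}$ is unavoidable (Theorem 3).

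The algorithm has no inner loop of integrations. It carries a model of the derivative from one iteration to the next, and makes a rank one correction whenever the model misleads it. We prove that a correction reduces a trace norm of the model error by a multiple of the error detected. Because the constraints are generated by a differential equation, a step increases this norm only by a multiple of its length. Hence corrections are scarcely more frequent than steps.

Several ingredients are known. The correction is Broyden's [12], made along an adjoint residual, and is close to the updates of Griewank and Walther [13]. Kelley and Sachs [14] exploited compactness of the model error in control problems. Karmarkar, O'Carroll and Sidford [15] solve matrix games by either making progress or correcting a model of the (fixed) matrix. Trace potentials appear in [16], and the tracking of a moving Hessian in [17]. The dyadic decomposition in Section 4 is that of the Rademacher–Menshov theorem, and the rule for the penalty parameter is essentially the test of [1].

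The large space structures which motivated [1] have many modes, and for such systems integration is the main expense. Our basic assumptions allow an arbitrarily large oscillatory or dissipative linear term in the dynamics. The remaining work is polynomial in $1/\varepsilon$ and independent of $n$, but we have not optimized it, and for small $n$ it may dominate.

## 2. THE PROBLEM

The problem, taken from [1], is

$$P:\ \inf\{g_0(u)\mid g_1(u)=0,\ g_2(u)\le 0,\ g_3(u)\le 0,\ u\in G\}.\tag{1}$$

Here $T\triangleq[0,1]$, $H\triangleq L_2(T,R^m)$, $G\triangleq\{u\in H\mid u(t)\in\Omega,\ t\in T\}$ and

$$g_i(u)\triangleq h_i(x^u(1)),\ i=0,1,2,\qquad g_3(u)(t)\triangleq h_3(x^u(t)),$$

where $x^u:T\to R^n$ solves

$$\dot x(t)=f(x(t),u(t),t),\qquad x(0)=x_0.\tag{2}$$

The functions $h_0,h_1,h_2,h_3$ have $1,m_E,m_I,m_S$ components, and $M\triangleq1+m_E+m_I+m_S$. Thus $g\triangleq(g_0,g_1,g_2,g_3)$ takes values in $Y\triangleq R\times R^{m_E}\times R^{m_I}\times C(T)^{m_S}$, which has the maximum norm $\|\cdot\|_\infty$. The dual norm is $\|\cdot\|_1$. We write $|\cdot|$ for Euclidean and induced matrix norms, and $\|\cdot\|$ for Hilbert space and operator norms.

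A *multiplier* is an element $\lambda=(1,\lambda_1,\lambda_2,\lambda_3)$ of $Y^*$ in which the vector $\lambda_2$ and the measure $\lambda_3$ are nonnegative. For $c\ge1$, let $\Lambda_c$ be the set of multipliers with $\|\lambda\|_1\le1+c$. Then

$$\eta_c(y)\triangleq\max_{\lambda\in\Lambda_c}\langle\lambda,y\rangle=y_0+c\,\Gamma(y),\qquad \Gamma(y)\triangleq\max_{j,t}\{0,\ |y_1^j|,\ y_2^j,\ y_3^j(t)\}.\tag{3}$$

The maximum is attained by giving weight $c$ to a most violated constraint, if there is one. With $\gamma(u)\triangleq\Gamma(g(u))$, the penalized problem is

$$P_c:\ \inf\{F_c(u)\mid u\in G\},\qquad F_c(u)\triangleq\eta_c(g(u))=g_0(u)+c\gamma(u).\tag{4}$$

Let $A^u(t)$ and $B^u(t)$ denote $f_x$ and $f_u$ at $(x^u(t),u(t),t)$. For $w$ in $H$ let $z(t)=Z^u(t)w$ solve

$$\dot z(t)=A^u(t)z(t)+B^u(t)w(t),\qquad z(0)=0.\tag{5}$$

The derivative $Dg(u):H\to Y$ maps $w$ to the element with components $h_{ix}(x^u(1))z(1)$, $i=0,1,2$, and $h_{3x}(x^u(\cdot))z(\cdot)$. For $p$ in $H$ and $\sigma\ge1$ define

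$$\pi_\sigma(u,p)\triangleq\max\{\langle p,u-v\rangle-(\sigma/2)\|v-u\|^2\mid v\in G\}\ge0.\tag{6}$$

The maximizer is the pointwise projection of $u-p/\sigma$ onto $\Omega$.

Let $\varepsilon\in(0,1]$. A control $u$ in $G$ and a multiplier $\lambda$ form an *ε-extremal* if

$$\gamma(u)\le\varepsilon^2,\qquad g_0(u)-\langle\lambda,g(u)\rangle\le\varepsilon^2,\qquad \pi_1(u,Dg(u)^*\lambda)\le\varepsilon^2.\tag{7}$$

These express feasibility, complementarity and stationarity. With $\varepsilon=0$ they are the necessary conditions of [1, Proposition 8] in normal form. Suppose $\Omega$ lies in a ball of radius $r\ge1$. Taking $u+(\varepsilon/r)(v-u)$ in (6) shows that an ε-extremal satisfies

$$\langle Dg(u)^*\lambda,u-v\rangle\le3r\varepsilon\quad\text{for all }v\in G.\tag{8}$$

For $P_c$ we use the optimality function

$$\Theta_c(u,\lambda)\triangleq[F_c(u)-\langle\lambda,g(u)\rangle]+\pi_1(u,Dg(u)^*\lambda),\qquad\lambda\in\Lambda_c.\tag{9}$$

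Both terms are nonnegative. Hence $(u,\lambda)$ is an ε-extremal if $\Theta_c(u,\lambda)\le\varepsilon^2$ and $\gamma(u)\le\varepsilon^2$.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

Let $\psi(x,u,t)\triangleq h_{3x}(x)f(x,u,t)$ be the time derivative of the state constraint. The following are assumed throughout, for some $L\ge1$.

**A1** The functions $f$, $f_x$, $f_u$ are continuous, $h_0,h_1,h_2$ are continuously differentiable, and $h_3$ is twice continuously differentiable.

**A2** The set $\Omega$ is compact and convex, and $|u|\le L$ on $\Omega$. For every $u$ in $G$ the solution $x^u$ exists on $T$ and lies in a fixed compact convex set $X$.

**A3** On $X\times\Omega\times T$, for all $i,j$:

(i) $\langle f_xz,z\rangle\le L|z|^2$ for all $z$;

(ii) $f_u$, $h_i^j$, $\nabla h_i^j$ and $\nabla_x\psi^j$ are bounded in norm by $L$;

(iii) $f_x$, $f_u$, $\nabla h_i^j$ and $\nabla_x\psi^j$ are Lipschitz in $(x,u)$ with constant $L$.

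The bound in (i) is one-sided. Thus $f$ may contain a term $A_0x$ of any size with $\langle A_0x,x\rangle\le0$. For an affine state constraint, this term enters A3 only through $A_0^T\nabla h_3^j$.

The next assumption is used only to remove a logarithm.

**A4** The function $\psi$ depends on at most $q$ components of $u$. On $X\times\Omega\times T$, $f$ and $f_x$ are bounded by $L$. Also $\nabla_x\psi^j$ and its first derivatives in $(x,u)$ are bounded by $L$ and are Lipschitz in $(x,u,t)$ with constant $L$.

Given A2, sufficiently smooth data satisfy A3 and A4 with $q=m$ and some $L$. For constraints of order two or more, such as obstacles for a robot arm, one may take $q=0$.

The letter $C$ denotes various constants which depend only on $L$, and $C_q$ constants which depend only on $L$ and $q$. For $u,v$ in $G$ we put

$$\rho(t)\triangleq\|v-u\|+|v(t)-u(t)|,\qquad\text{so that }\|\rho\|\le2\|v-u\|.$$

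**Proposition 1**

For all $u,v$ in $G$ and $t$ in $T$:

(a) $\|Z^u(t)\|\le C$, and $|x^v(t)-x^u(t)|+\|Z^v(t)-Z^u(t)\|\le C\|v-u\|$.

(b) $\|Dg(u)\|\le C$, and $\|g(v)-g(u)-Dg(u)(v-u)\|_\infty\le C\|v-u\|^2$.

*Proof*

Suppose $\dot e=A(t)e+b(t)$, $e(0)=0$ and $\langle A(t)z,z\rangle\le L|z|^2$. Gronwall's lemma gives $|e(t)|\le\exp(L)\int_0^1|b|$. We apply this four times.

For $e=Z^uw$ we have $|b|\le L|w|$. For $e=x^v-x^u$ we take for $A$ an average of $f_x$, and $|b|\le L|v-u|$. It follows that $|A^v-A^u|+|B^v-B^u|\le C\rho$. For $e=(Z^v-Z^u)w$ we therefore have $A=A^u$ and

$$|b(t)|\le C\rho(t)\big(\|w\|+|w(t)|\big).\tag{10}$$

The Cauchy–Schwarz inequality now gives (a). For $e=x^v-x^u-Z^u(v-u)$, Taylor's theorem gives $|b|\le C\rho^2$. Since the gradients $\nabla h_i^j$ are bounded and Lipschitz, (b) follows. ∇

We now split off the part of $Dg(u)$ which can be found without solving (5). Let $W$ be the Hilbert space $R\times R^{m_E}\times R^{m_I}\times L_2(T)^{m_S}$. Let $S:W\to Y$ leave the first three components unchanged and replace the fourth by its integral from $0$ to $t$. With $\psi_x,\psi_u$ evaluated at $(x^u(t),u(t),t)$, define

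$$K(u)w\triangleq\big(Dg_0(u)w,\ Dg_1(u)w,\ Dg_2(u)w,\ \psi_xZ^u(\cdot)w\big),\qquad V(u)w\triangleq S(0,0,0,\psi_uw).$$

We write $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$ for the Hilbert–Schmidt and trace norms, and recall that $\|N_1N_2\|_{tr}\le\|N_1\|_{HS}\|N_2\|_{HS}$.

**Proposition 2**

(a) $Dg(u)=V(u)+SK(u)$.

(b) $\|K(u)\|_{HS}\le C\sqrt M$ and $\|K(v)-K(u)\|_{HS}\le C\sqrt M\,\|v-u\|$.

*Proof*

(a) By (2) and (5), $(d/dt)[h_{3x}(x^u)z]=\psi_xz+\psi_uw$.

(b) Each terminal component of $K(u)$ is the inner product with a vector $Z^u(1)^*\nabla h_i^j(x^u(1))$. By Proposition 1 this vector has norm at most $C$ and is Lipschitz in $u$ with constant $C$. Each other component has the form $w\mapsto\langle k^u(\cdot),w\rangle$, where

$$k^u(t)\triangleq Z^u(t)^*\varphi^u(t),\qquad\varphi^u(t)\triangleq\nabla_x\psi^j(x^u(t),u(t),t).\tag{11}$$

The squared Hilbert–Schmidt norm of such a map is $\int_0^1\|k^u(t)\|^2dt$. By A3 and Proposition 1, $\|k^u(t)\|\le C$ and $\|k^v(t)-k^u(t)\|\le C\rho(t)$. ∇

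A *sweep* at $u$ is any one of the following operations, performed exactly.

1. Solve (2), obtaining $g(u)$.
2. Given $w$, solve (5), obtaining $K(u)w$.
3. Given $\lambda$, put $\nu(t)=\lambda_3([t,1])$ and solve
$$-\dot\chi=(A^u)^T\chi+\psi_x^T\nu,\qquad\chi(1)=\sum_{i=0}^2h_{ix}(x^u(1))^T\lambda_i,$$
obtaining
$$Dg(u)^*\lambda=(B^u)^T(\chi+h_{3x}^T\nu).\tag{12}$$
4. Evaluate one of the functions $\psi_u^j$ along the trajectory.

The last operation is cheaper than the others, and $m_S$ applications of it determine $V(u)$.

## 4. THE MODEL OF THE DERIVATIVE

The algorithm stores an operator $Q:H\to W$ of finite rank, initially zero. In place of $Dg(u)$ it uses

$$J\triangleq V(u)+SQ.\tag{13}$$

The model error is $E\triangleq K(u)-Q$. Two operations change it. A *move* replaces $u$ by some $v$ in $G$ and leaves $Q$ alone; its length is $\|v-u\|$. A *correction* with multiplier $\lambda$ computes

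$$r\triangleq Dg(u)^*\lambda-J^*\lambda=E^*S^*\lambda,\qquad w\triangleq r/\|r\|,\tag{14}$$

and replaces $Q$ by $Q+(K(u)w-Qw)w^*$, where $w^*\triangleq\langle w,\cdot\rangle$. A correction takes two sweeps and replaces $E$ by $E(I-ww^*)$.

The usual analysis of such updates gives a decrease of $\|E\|_{HS}^2$ which is quadratic in the detected error. We need a decrease of a norm which is linear in it.

**Proposition 3**

Let $N:H\to W$ have finite trace norm, let $\|w\|=1$, and let $N^*y\ne0$. Then

$$\|N(I-ww^*)\|_{tr}\le\|N\|_{tr}-\frac{\langle N^*y,w\rangle^2}{2\|y\|\,\|N^*y\|}.$$

*Proof*

Let $N=U|N|$ be the polar decomposition. Put $N_1=U|N|^{1/2}$ and $N_2=|N|^{1/2}$, so that $N=N_1N_2$ and $\|N_1\|_{HS}^2=\|N_2\|_{HS}^2=\|N\|_{tr}$. Then

$$\|N(I-ww^*)\|_{tr}\le\tfrac12\|N_1\|_{HS}^2+\tfrac12\|N_2(I-ww^*)\|_{HS}^2=\|N\|_{tr}-\tfrac12\|N_2w\|^2.$$

Moreover $\langle N^*y,w\rangle^2\le\|N_1^*y\|^2\|N_2w\|^2$, and $\|N_1^*y\|^2=\langle N^*y,U^*y\rangle\le\|N^*y\|\,\|y\|$. ∇

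**Proposition 4**

Let $\tau\in(0,1]$. Consider a finite sequence of moves and corrections which starts from $Q=0$. Suppose that the moves have total length at most $\Delta$ and that $\|r\|\ge\tau\|\lambda\|_1$ in every correction. Put $b\triangleq M(1+\Delta)/\tau$.

(a) There are at most $Cb\log(2b)$ corrections.

(b) If A4 holds, there are at most $C_qb$ corrections.

*Proof*

(a) Corrections do not increase $\|E\|_{HS}$. By Proposition 2, therefore, we have throughout

$$\|E\|_{HS}\le e_0\triangleq C\sqrt M(1+\Delta).\tag{15}$$

Let $\Pi_0$ be the orthogonal projection of $L_2(T)$ onto the constants. For $l\ge1$ let $\Pi_l$ be the projection onto the span of the Haar functions whose supports have length $2^{1-l}$. The rank of $\Pi_l$ is at most $2^l$. The indicator $1_{[0,t]}$ is orthogonal to all but at most one Haar function of each level, and so $\|\Pi_l1_{[0,t]}\|\le2^{-l/2}$. The $L_2$ components of $S^*\lambda$ are $\nu^j=\int1_{[0,t]}\,\lambda_3^j(dt)$. Hence

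$$\|\Pi_l\nu^j\|\le2^{-l/2}\lambda_3^j(T).\tag{16}$$

Let $d$ be the least positive integer with $2^{(1-d)/2}e_0\le\tau/4$. Then $d\le C\log(2b)$. Let $\mathcal R:W\to W$ act as the identity on the terminal components and as $\sum_{l<d}2^{-l/2}\Pi_l$ on each $L_2$ component. It is self-adjoint, and $\|\mathcal R\|_{HS}^2\le Md$. Separating the levels $l<d$ from the rest and using (16), we obtain

$$S^*\lambda=\mathcal Ry+y',\qquad\|y\|\le\sqrt d\,\|\lambda\|_1,\qquad\|y'\|\le2^{(1-d)/2}\|\lambda\|_1.$$

Consider the potential $\Phi\triangleq\|\mathcal RE\|_{tr}$. By Proposition 2, its initial value and all its increases in moves total at most $CM\sqrt d\,(1+\Delta)$.

In a correction put $N=\mathcal RE$. Then $N^*y=r-E^*y'$, and $\|E^*y'\|\le\tau\|\lambda\|_1/4\le\|r\|/4$. Thus $\langle N^*y,w\rangle\ge\frac34\|r\|$ and $\|N^*y\|\le\frac54\|r\|$. By Proposition 3, $\Phi$ falls by at least

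$$\frac{9\|r\|}{40\|y\|}\ge\frac{\tau}{5\sqrt d}.$$

Since $\Phi\ge0$, there are at most $CMd(1+\Delta)/\tau$ corrections.

(b) This requires a different operator $\mathcal R$ and is proved in the Appendix. ∇

Neither $\mathcal R$ nor the Haar functions appear in the algorithm.

## 5. AN ALGORITHM FOR SOLVING $P_c$

At each iteration the model either proposes a step or asserts that $u$ is nearly stationary. The algorithm tests this against the true system. If the model is at fault, the test supplies a multiplier with which to correct it. The constant $L$ need not be known.

**Algorithm 1**

*Data:* $u\in G$, $c\ge1$, $\varepsilon\in(0,1]$.

*Step 0:* Set $Q=0$ and $\sigma=1$. Compute $g(u)$ and $V(u)$.

*Step 1:* Set $\delta=\varepsilon^2/(8\sigma)$ and $J=V(u)+SQ$. Either find $v=u+s$ in $G$ such that

$$\eta_c(g(u)+Js)+(\sigma/2)\|s\|^2\le F_c(u)-\delta\tag{17}$$

and go to Step 2, or find $\lambda$ in $\Lambda_c$ such that

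$$F_c(u)-\langle\lambda,g(u)\rangle+\pi_\sigma(u,J^*\lambda)\le2\delta\tag{18}$$

and go to Step 4.

*Step 2:* Compute $g(v)$. If

$$F_c(v)\le F_c(u)-\delta/2-(\sigma/8)\|s\|^2,\tag{19}$$

replace $u$ by $v$, compute $V(u)$ and go to Step 1.

*Step 3:* Choose $\lambda$ in $\Lambda_c$ with $\langle\lambda,g(v)\rangle=F_c(v)$. Compute $p=Dg(u)^*\lambda$. If

$$\langle\lambda,g(v)-g(u)\rangle\le\langle p,s\rangle+(\sigma/8)\|s\|^2,\tag{20}$$

go to Step 5. Otherwise double $\sigma$ and go to Step 1.

*Step 4:* Compute $p=Dg(u)^*\lambda$. If $\Theta_c(u,\lambda)\le\varepsilon^2$, stop.

*Step 5:* Make a correction with multiplier $\lambda$ and go to Step 1. ∇

Step 1 uses no sweeps. A finite procedure for it is given in the Appendix.

**Proposition 5**

Whenever Step 5 is reached, $r=p-J^*\lambda$ satisfies $\|r\|\ge\varepsilon/4$.

*Proof*

Suppose Step 5 is reached from Step 3. We use (20) and (3), and then (17) and the failure of (19):

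$$\begin{aligned}\langle r,s\rangle&\ge F_c(v)-(\sigma/8)\|s\|^2-\eta_c(g(u)+Js)\\&>\delta/2+(\sigma/4)\|s\|^2\ \ge\ (\sigma\delta/2)^{1/2}\|s\|=(\varepsilon/4)\|s\|.\end{aligned}$$

Hence $\|r\|>\varepsilon/4$.

Suppose it is reached from Step 4. If $u+s$ lies in $G$, so does $u+s'$, where $s'=s/(2\sigma)$. Therefore

$$\begin{aligned}-\langle p,s\rangle-\tfrac12\|s\|^2&\le-\langle J^*\lambda,s\rangle-\tfrac14\|s\|^2+\|r\|^2\\&=2\sigma\big[-\langle J^*\lambda,s'\rangle-\tfrac\sigma2\|s'\|^2\big]+\|r\|^2\ \le\ 2\sigma\pi_\sigma(u,J^*\lambda)+\|r\|^2.\end{aligned}$$

With (9) and (18) this gives $\varepsilon^2<\Theta_c(u,\lambda)\le4\sigma\delta+\|r\|^2=\varepsilon^2/2+\|r\|^2$. ∇

**Theorem 1**

Let A1–A3 hold. Algorithm 1 stops with $\Theta_c(u,\lambda)\le\varepsilon^2$ after at most

$$CMc^2\varepsilon^{-2}\log(2Mc/\varepsilon)$$

sweeps. If A4 also holds, it uses at most $C_qMc^2\varepsilon^{-2}$ sweeps.

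*Proof*

Every iteration but the last ends in a doubling of $\sigma$, a move or a correction. We bound the number of each in any finite initial part of the run.

Since $\|\lambda\|_1\le2c$, Proposition 1(b) shows that (20) holds once $\sigma\ge Cc$. Hence $\sigma\le Cc$ throughout, and there are at most $\log_2(Cc)$ doublings.

The values of $F_c$ lie in an interval of length $3cL$. By (19), each move lowers $F_c$ by at least $\varepsilon^2/(16\sigma)$. Hence there are at most $Cc^2\varepsilon^{-2}$ moves. The decrease in (19) is also at least $\frac12(\sigma\delta)^{1/2}\|s\|\ge\varepsilon\|s\|/6$. So the moves have total length at most $\Delta=18cL/\varepsilon$.

By Proposition 5, we may apply Proposition 4 with this $\Delta$ and with $\tau=\varepsilon/(8c)$. Then $b\le CMc^2\varepsilon^{-2}$, which bounds the number of corrections as required.

Finally, an iteration uses at most three sweeps, and $m_S$ more if it ends in a move. ∇

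## 6. AN ALGORITHM FOR SOLVING $P$

**Algorithm 2**

*Data:* $u_1\in G$, $c_1\ge1$, $\varepsilon\in(0,1]$.

*Step 0:* Set $u=u_1$ and $c=c_1$.

*Step 1:* Run Algorithm 1 from $u$, and let $(u,\lambda)$ be its output.

*Step 2:* If $\gamma(u)\le\varepsilon^2$, stop. Otherwise double $c$ and go to Step 1. ∇

To bound $c$ we require that a fixed fraction of the constraint violation can be removed, to first order, by a step proportional to the violation.

**A5 Constraint Qualification**

For every $u$ in $G$ with $\gamma(u)\le\gamma(u_1)+2L/c_1$ there exists $v$ in $G$ such that

$$\|v-u\|\le L\gamma(u),\qquad\Gamma\big(g(u)+Dg(u)(v-u)\big)\le(1-1/L)\gamma(u).$$

This is a uniform counterpart of the qualification in [1]. It does not require linear independence of the inequality or state constraints. If $u_1$ is feasible and $c_1$ is large, it concerns only nearly feasible controls.

**Proposition 6**

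Let A5 hold. There is a $c^*$, depending only on $L$, such that $\gamma(u)\le\Theta_c(u,\lambda)$ whenever Step 2 is reached with $c\ge c^*$.

*Proof*

The quantity $(g_0(u)+L)/c+\gamma(u)$ increases neither in a move nor when $c$ is doubled. Hence $\gamma(u)\le\gamma(u_1)+2L/c_1$ throughout. Let $v=u+s$ be given by A5. By (3), (6) and (9),

$$\Theta_c(u,\lambda)\ge F_c(u)-\eta_c(g(u)+Dg(u)s)-\tfrac12\|s\|^2\ge\big(c/L-CL-L^3/2\big)\gamma(u),$$

where we used $\|Dg(u)\|\le C$ and $\gamma(u)\le L$. Take $c^*=L(1+CL+L^3/2)$. ∇

Our main result follows.

**Theorem 2**

Let A1–A3 and A5 hold. Algorithm 2 stops at an ε-extremal $(u,\lambda)$ of $P$, with $\|\lambda\|_1\le Cc_1$, after at most

$$CMc_1^2\,\varepsilon^{-2}\log(2Mc_1/\varepsilon)$$

sweeps, where $C$ depends only on $L$. If A4 also holds, it uses at most $C_qMc_1^2\varepsilon^{-2}$ sweeps.

*Proof*

By Theorem 1 and Proposition 6, $c$ is not doubled once $c\ge c^*$. So the algorithm stops with $c\le\max\{c_1,2c^*\}\le Cc_1$. At that point $\gamma(u)$ and $\Theta_c(u,\lambda)$ are both at most $\varepsilon^2$. It remains to sum the bounds of Theorem 1 over a geometric sequence of values of $c$. ∇

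Condition (7) is a weak condition of optimality. For an important class of systems, the strong condition sought in [6] is obtained with the same number of sweeps.

**Corollary**

Consider the system $\dot x=\sum_{i=1}^m\theta_i(\omega(t))f_i(x,t)$, where $\omega(t)$ lies in a compact set $\Omega_0$ and $\theta$ is continuous. Its relaxed form is $\dot x=\sum_iu_if_i(x,t)$ with $\Omega=\operatorname{co}\theta(\Omega_0)$. Suppose the relaxed problem satisfies A1–A3 and A5. Then Algorithm 2 yields, within the bound of Theorem 2, a relaxed control which satisfies (7) and whose Hamiltonian exceeds its minimum over $\Omega_0$ by at most $3L\varepsilon$ on average over $T$.

*Proof*

By (12), $\langle(Dg(u)^*\lambda)(t),\theta(\omega)\rangle$ is the Hamiltonian for the costate $\chi+h_{3x}^T\nu$. Apply (8) with $v$ a measurable pointwise minimizer. ∇

The work of minimizing the Hamiltonian has not vanished. It now lies in the projection onto $\Omega$.

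## 7. LOWER BOUNDS

We consider deterministic algorithms which know $\Omega$ and the dimensions, and learn about the other data only through sweeps. There are two constructions. In case (a), adapted from [3], there are no constraints other than $u\in G$. In case (b) a chain of affine constraints is inserted between successive variables, in the manner of [18]. The coordinates are hidden by the method of [19].

Let $\varepsilon\le1/400$, $\ell\triangleq16\varepsilon$ and $N\triangleq\lfloor\ell^{-2}\rfloor$. Put $k=0$ in case (a) and $k=\lfloor1/(400\varepsilon)\rfloor$ in case (b). Put $n_0\triangleq N(k+1)$. The system is $\dot x=u$, $x(0)=0$, where $x=(x^0,\bar x)\in R\times R^{3n_0}$, and $\Omega$ is the ball of radius 20 about the origin.

Let $e_1,\dots,e_{n_0}$ and $e'_1,\dots,e'_{n_0}$ be two orthonormal systems in $R^{3n_0}$, and let $\xi_j\triangleq\langle e_j,\bar x\rangle$. Divide the $\xi_j$ into $N$ consecutive blocks of length $k+1$. Let $a_i$ and $b_i$ be the first and last entries of block $i$, and let $b_0\triangleq\ell$.

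Fix smooth nondecreasing functions $\alpha,\beta:R\to[0,5]$ such that $\alpha=0$ on $(-\infty,0]$, $\alpha=1$ on $[1,\infty)$, $\beta'=1$ on $[-1,2]$ and $\beta'=0$ outside $[-2,3]$. For $y\in R^N$ with negative part $y_-\ge0$, let $\vartheta(y)$ equal $|y_-|^2/2$ if $|y_-|\le1$, and $|y_-|-1/2$ otherwise. Define

$$\Psi(\bar x)\triangleq\ell^2\Big[\vartheta(a/\ell)-\sum_{i=1}^N\alpha(b_{i-1}/\ell)\,\beta(a_i/\ell)\Big].$$

Each variable occurs in at most two terms of the sum, and $\ell^2N\le1$. So $\nabla\Psi$ is bounded and Lipschitz, with absolute constants. We need two further properties.

(P1) Every term of $\Psi$ is nonincreasing in every $\xi_j$, and $\partial\Psi/\partial\xi_j=0$ if $\xi_j>3\ell$.

(P2) If $b_N=0$ and $|a_i-b_i|\le\ell$ for all $i$, then $|\nabla\Psi|\ge\ell$.

The first is immediate. For the second, take the least $i$ with $b_i<\ell$, so that $a_i<2\ell$. If $a_i\ge-\ell$, the $i$th term of the sum contributes $-\ell$ to the derivative in $a_i$. Otherwise the gradient of the $\vartheta$ term has norm $\ell$. By (P1) there is no cancellation.

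In case (a) we take $h_0=\Psi$.

In case (b), give the first and last entries of each block the weight $\kappa_j=k^{-1/2}$, and the others the weight $\kappa_j=1$. Put

$$U\bar x\triangleq\sum_j(\kappa_{j+1}\xi_{j+1}-\kappa_j\xi_j)\,e'_j,$$

summed over those $j$ for which $j$ and $j+1$ lie in the same block. Then $|U|\le2$. Let $\zeta_i$ be the combination of the $e_j$ of block $i$ with coefficients $(1,k^{-1/2},\dots,k^{-1/2},1)$. Then $U\zeta_i=0$ and $|\zeta_i|^2\le3$. Within a block, the numbers $\kappa_j\xi_j$ differ by at most $\sqrt k$ times the norm of the corresponding part of $U\bar x$. Comparing block $i$ with $a_i\zeta_i$ gives

$$|a_i-b_i|\le k|U\bar x|,\qquad\operatorname{dist}(\bar x,\ker U)\le2k|U\bar x|.\tag{21}$$

Fix a finite set $\mathcal N$ of unit vectors in $R^{3n_0}$ such that $\max_{\nu\in\mathcal N}\langle\nu,y\rangle\ge|y|/2$ for all $y$. Take

$$h_0=\Psi+x^0,\qquad h_2^\nu=\langle\nu,U\bar x\rangle-x^0,\quad\nu\in\mathcal N.$$

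Both problems satisfy A1–A4 with $q=0$ and an absolute constant $L=L_0$. They also satisfy A5 on all of $G$. In case (b), moving $u$ a fraction $\gamma(u)/(\gamma(u)+20)$ of the way to the constant control $(20,0)$ gives a feasible control within distance $2\gamma(u)$.

**Proposition 7**

In both cases, every ε-extremal has $\xi_{n_0}\ne0$ at the final time.

*Proof*

Let $x=x^u(1)$. The function $Dg(u)^*\lambda$ is a constant $p$. In case (a), $p=(0,\nabla\Psi)$. In case (b),

$$p=(1-\bar\lambda,\ \nabla\Psi+U^T\mu),\qquad\bar\lambda\triangleq\sum_\nu\lambda_2^\nu,\qquad\mu\triangleq\sum_\nu\lambda_2^\nu\,\nu,$$

and (7) gives

$$x^0\ge\tfrac12|U\bar x|-\varepsilon^2,\qquad\langle\lambda_2,h_2(x)\rangle\ge-\varepsilon^2.\tag{22}$$

We claim that $|\nabla\Psi|\le2|p|$. This is clear in case (a). In case (b), $\langle p,(0,\zeta_i)\rangle=\partial\Psi/\partial a_i+\partial\Psi/\partial b_i$, a sum of two nonpositive numbers. Since the $\zeta_i$ are orthogonal, $|\nabla\Psi|^2\le3|p|^2$.

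By (P1), $\langle\nabla\Psi,\bar x\rangle\ge-3\ell\sqrt{2N}\,|\nabla\Psi|\ge-5|\nabla\Psi|$. In case (b), $\langle p,x\rangle=\langle\nabla\Psi,\bar x\rangle+x^0+\langle\lambda_2,h_2(x)\rangle$. So in both cases $\langle p,x\rangle\ge-10|p|-2\varepsilon^2$. On the other hand, (8) gives $20|p|+\langle p,x\rangle\le60\varepsilon$. Hence

$$|p|\le7\varepsilon,\qquad|\nabla\Psi|\le14\varepsilon<\ell.$$

In case (a) we have $a_i=b_i$, and (P2) gives $\xi_{n_0}=b_N\ne0$.

In case (b) we now have $\bar\lambda\in[\frac12,2]$ and $|U^T\mu|\le21\varepsilon$. By (22) and (21),

$$\tfrac14|U\bar x|-3\varepsilon^2\le\langle\lambda_2,h_2(x)\rangle+\bar\lambda x^0=\langle U^T\mu,\bar x\rangle\le42k\varepsilon|U\bar x|\le\tfrac18|U\bar x|.$$

Thus $|U\bar x|\le24\varepsilon^2$ and $|a_i-b_i|\le24k\varepsilon^2\le\ell$. So (P2) applies again. ∇

**Theorem 3**

There are absolute constants $L_0$ and $\kappa>0$ such that the following holds for every $\varepsilon\in(0,1/400]$ and every deterministic algorithm. Among the problems, of any dimensions, which satisfy A1–A5 with $L=L_0$ and $q=0$:

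(a) there is one with no terminal or state constraints on which the algorithm does not return an ε-extremal within $\kappa\varepsilon^{-2}$ sweeps;

(b) there is one with affine terminal inequality constraints and no state constraints on which it does not do so within $\kappa\varepsilon^{-3}$ sweeps.

*Proof*

We choose the two orthonormal systems while the algorithm runs. A sweep involves at most three vectors in $R^{3n_0}$: the part $\bar x$ of the final state, the corresponding part $\bar z$ of $\int_0^1w$, and $\mu=\sum_\nu\lambda_2^\nu\nu$. Its result is determined by the query together with

$$\Psi(\bar x),\quad\nabla\Psi(\bar x),\quad U\bar x,\quad U\bar z,\quad U^T\mu.\tag{23}$$

At sweep $j$, choose $e_j$ orthogonal to its predecessors and to all the vectors $\bar x,\bar z$ of sweeps $1,\dots,j$. Choose $e'_j$ orthogonal to its predecessors and to all the vectors $\mu$ of those sweeps. The dimension $3n_0$ allows this for $j\le n_0$.

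However the later vectors are chosen under this rule, the $\bar x$ and $\bar z$ of sweep $j$ are orthogonal to $e_i$, and its $\mu$ is orthogonal to $e'_i$, for all $i\ge j$. Now $U$ and the sum in $\Psi$ couple only consecutive coordinates, $\alpha(0)=\alpha'(0)=0$, and zero coordinates contribute nothing to $\vartheta$ or its gradient. Hence the quantities (23) depend only on vectors already chosen, and all the answers are consistent with the final problem.

If the algorithm stops after fewer than $n_0$ sweeps, treat its output as the query in each remaining round. The output then has $\xi_{n_0}=0$, so by Proposition 7 it is not an ε-extremal. Finally, $n_0$ is of order $\varepsilon^{-2}$ in case (a) and $\varepsilon^{-3}$ in case (b). ∇

Thus, for fixed $M$, the order in Theorem 2 is optimal among dimension-free deterministic bounds when A4 holds. Without A4 it is optimal up to the logarithm, which we have not shown to be necessary. The number of constraints in (b) is exponential in $n_0$. That example shows that the exponent 3 cannot be lowered for an unstructured family of constraints of unrestricted size.

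## APPENDIX

### 1. Computation in Step 1 of Algorithm 1

We apply the conditional gradient method [20] to the function

$$\Xi(\lambda)\triangleq\langle\lambda,g(u)\rangle-\pi_\sigma(u,J^*\lambda)=\min\{\langle\lambda,g(u)+Js\rangle+(\sigma/2)\|s\|^2\mid u+s\in G\}$$

on $\Lambda_c$. Given $\lambda$, find the minimizer $s$ by pointwise projection. Stop if (17) or (18) holds. Otherwise let $\lambda'$ attain the maximum in (3) for $y=g(u)+Js$. Since both tests have failed,

$$\langle\lambda'-\lambda,g(u)+Js\rangle=\eta_c(g(u)+Js)+(\sigma/2)\|s\|^2-\Xi(\lambda)>\delta.$$

The function minimized in $\Xi$ is strongly convex with modulus $\sigma$. Hence, for $\theta\in[0,1]$,

$$\Xi(\lambda+\theta(\lambda'-\lambda))\ge\Xi(\lambda)+\theta\delta-\theta^2\|J^*(\lambda'-\lambda)\|^2/(2\sigma).$$

Take $\theta=\min\{1,\ \sigma\delta/\|J^*(\lambda'-\lambda)\|^2\}$, update $\lambda$ and repeat. Each repetition raises $\Xi$ by at least $(\delta/2)\min\{1,\ \sigma\delta/(2c\|J\|)^2\}$. Since

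$$-2cL-2c^2\|J\|^2\le\Xi\le F_c(u),$$

the procedure is finite.

By (15) and the bound on $\Delta$ in the proof of Theorem 1, $\|J\|\le C\sqrt M\,c/\varepsilon$. So the number of repetitions is bounded by a polynomial in $M$, $c$ and $1/\varepsilon$, as is the rank of $Q$. A repetition needs only quadratures and linear combinations of stored functions, projection onto $\Omega$, and the maximization (3). No vector of dimension $n$ occurs.

### 2. Proof of Proposition 4(b)

Put $a=1/(4q+4)$ and $\mathcal R_0\triangleq\sum_{l\ge0}2^{-(1/2-a)l}\Pi_l$. Let $\mathcal R$ act as $\mathcal R_0$ on each $L_2$ component of $W$ and as the identity on the others. By (16), $S^*\lambda=\mathcal Ry$ with

$$\|y\|^2\le\sum_{l\ge0}2^{-2al}\,\|\lambda\|_1^2\le C_q\|\lambda\|_1^2.$$

With $N=\mathcal RE$ we now have $N^*y=r$. By Proposition 3, each correction lowers $\|\mathcal RE\|_{tr}$, if finite, by at least $\|r\|/(2\|y\|)\ge\tau/C_q$. It therefore suffices to prove

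$$\|\mathcal RK(u)\|_{tr}\le C_qM,\qquad\|\mathcal R(K(v)-K(u))\|_{tr}\le C_qM\|v-u\|.\tag{24}$$

We treat the $M$ components separately. The terminal components have rank one and were estimated in Proposition 2.

Fix a state constraint and suppose $\delta_0\triangleq\|v-u\|>0$. Let $\mathcal D:H\to L_2(T)$ have the kernel $k^v-k^u$ of (11). Let $\bar u,\bar v$ denote the $q$ components of $u,v$ on which $\psi$ depends. Then

$$k^v-k^u=(Z^v-Z^u)^*\varphi^v+(Z^u)^*\big[P_1(x^v-x^u)+P_2(\bar v-\bar u)\big].\tag{25}$$

Here $P_1(t)$ and $P_2(t)$ are the derivatives of $\nabla_x\psi^j$ in $x$ and $\bar u$, averaged over the segment from $(x^u(t),\bar u(t))$ to $(x^v(t),\bar v(t))$.

Let $\theta\in(0,1]$. Divide $T$ into at most $5\theta^{-2}$ intervals $I$ with $\int_I\rho^2\le\theta^2\delta_0^2$. Since $\rho\ge\delta_0$, each has length at most $\theta^2$. By (2), (5), (10) and the bounds on $f$ and $f_x$ in A4, on each interval

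- $x^u$, $x^v$ and $Z^u$ vary by at most $C\theta$;
- $x^v-x^u$ and $Z^v-Z^u$ vary by at most $C\theta\delta_0$.

Cover $[-L,L]^{2q}$ by disjoint cubes of side $\theta$. Divide each interval into measurable cells according to the cube which contains $(\bar u(t),\bar v(t))$. There are at most $C_q\theta^{-2q-2}$ cells in all. By A4, the functions $\varphi^u$, $\varphi^v$, $P_1$ and $P_2$ vary by at most $C_q\theta$ on each cell.

On each nonempty cell, freeze every factor in (25) except $\bar v(t)-\bar u(t)$ at one point of the cell. This changes the kernel by at most $C_q\theta\rho(t)$. On each cell the new kernel takes values in a subspace of $H$ of dimension at most $q+1$. Taking $\theta=2^{-i}$, we obtain operators $\mathcal D_i$, $i\ge0$, with

$$\operatorname{rank}\mathcal D_i\le C_q2^{(2q+2)i},\qquad\|\mathcal D-\mathcal D_i\|_{HS}\le C_q2^{-i}\delta_0.\tag{26}$$

Let $\Pi$ be an orthogonal projection of rank $\varrho\ge1$. Then $\|\mathcal R_0\Pi\|_{HS}^2$ is at most the sum of the $\varrho$ largest eigenvalues of $\mathcal R_0^2$. Since levels $0,\dots,l$ together have dimension $2^l$, this sum is at most $C_q\varrho^{2a}$. Apply this with $\Pi$ the projection onto the range of $\mathcal D_i-\mathcal D_{i-1}$, where $\mathcal D_{-1}=0$. By (26), Proposition 2 and $(2q+2)a=1/2$,

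$$\|\mathcal R_0\mathcal D\|_{tr}\le\sum_{i\ge0}\|\mathcal R_0(\mathcal D_i-\mathcal D_{i-1})\|_{tr}\le C_q\sum_{i\ge0}2^{i/2}\,2^{-i}\delta_0\le C_q\delta_0.$$

This proves the second inequality in (24). For the first, use intervals of length at most $\theta^2$, subdivided according to $\bar u(t)$, and freeze $k^u$ on each cell. This gives (26) for the kernel $k^u$, with $1$ in place of $\delta_0$, and the same summation applies. ∇
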